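# LEARNING THE BEST LOCAL SMOOTHER FROM ONE CURVE AT ONE POINT

Claude

*Autonomous unpublished manuscript*

## SUMMARY

One estimator is constructed for the value at a point of a curve observed in Gaussian white noise of known level. Suppose that, apart from a polynomial of degree less than a fixed $p$, the curve is random, self-similar about the point, and has a moment of order greater than two. Neither its law nor its index is known. The normalized mean squared error is shown to have the same limit as that of the best estimator that knows both. For a fixed curve satisfying only a Hölder condition at the point, the estimator does as well as every scale-free local rule on logarithmic average over sample sizes. For that averaged risk it attains the exact minimax constant on every Hölder ball of order at most $p$. The constant is the largest Bayes risk of a self-similar prior, and for integer orders it is strictly smaller than the classical minimax constant.

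KEY WORDS: empirical Bayes; local bandwidth selection; pointwise adaptation; self-similarity; sequential prediction.

## 1. INTRODUCTION

The purpose of local bandwidth selection is to make the mean squared error (mse) small for the curve and the point at hand, with as little prior input as possible. Eubank and Schucany (1990) approached this by extrapolation. They estimated the bias on a grid of wide windows, fitted a power of the bandwidth, and carried the fit down to the window where bias and variance balance. Ruppert (1997) developed a related method. In this paper we show that wide windows can teach much more than one bias constant. In the limit they supply the best estimator itself.

We work with the white noise version of the regression model,

$$dY_n(u)=m(u)\,du+n^{-1/2}dW(u),\qquad |u|\le 1, \tag{1.1}$$

in which the real number $n$ plays the role of sample size and $m(0)$ is to be estimated. Fix an integer $p\ge1$ and a continuously differentiable kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for $0<k<p$. The kernel estimator is $\hat m_h=h^{-1}\int K(u/h)\,dY_n(u)$.

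Write $m=P+X$, where $P$ is a polynomial of degree less than $p$ and $m(0)=P(0)$. For $H>0$ put

$$X_h(u)=h^{-H}X(hu),\qquad \alpha=\frac1{2H+1},\qquad s=1-\alpha,\qquad h_n^*=n^{-\alpha}. \tag{1.2}$$

The bias of $\hat m_h$ is $h^H\int KX_h$. If $X_h$ stays bounded, the bandwidth $h_n^*$ gives an mse of order at most $n^{-s}$. Eubank and Schucany's extrapolation works because, in their setting, $H=p$ and $X_h$ converges as $h\to0$. For a rough curve $H$ is unknown and $X_h$ need not settle down.

Later theory has concentrated on the worst case at a given $n$. There, ignorance of $H$ costs a factor $(\log n)^s$ (Lepski, 1990; Brown and Low, 1996a). Procedures and constants for that problem are given by Lepski, Mammen and Spokoiny (1997), Lepski and Spokoiny (1997) and Spokoiny and Vial (2009); see Shihab and Habib (2026) for a recent account. Fixed-curve asymptotics offer no obvious benchmark, since superefficiency can occur at every curve (Brown, Low and Zhao, 1997). Empirical Bayes methods do reach the Bayes risk of an unknown prior (Robbins, 1951; Weissman et al., 2005; Zhang, 2005), but they pool over locations and sum the loss over locations.

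Our approach is to pool over scales at a single point. Call a random $X$ *self-similar of index $H$* if every $X_h$ has the law of $X$. Equivalently, $X_h$ is stationary in $\log h$ (Lamperti, 1962). No Gaussianity, mixing, ergodicity or stationarity of increments is involved. Nor is there a lower bound on the bias, as in the condition of Giné and Nickl (2010). We construct one estimator, depending only on $K$, $p$ and $n$, with three properties.

1. For every self-similar $X$ with more than two moments, $n^s$ times its mse has the same limit as for the best estimator that knows $H$ and the law of $X$ (Theorem 1).
2. Whenever $X_h$ is bounded, it does as well as every scale-free local rule, on average over $\log n$ (Theorem 2).
3. For this averaged risk it is exactly asymptotically minimax on all Hölder balls of order $H\le p$. For integer $H$ the constant is strictly below the classical one (Theorem 3).

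Several tools are borrowed. Hall (1990) tuned smoothers at smaller sample sizes. Exponential weighting is described by Cesa-Bianchi and Lugosi (2006), and regret under several weightings of time by Blum and Mansour (2007). Averaging a predictor over its starting times is a device from universal prediction (cf. Algoet, 1992). Logarithmic averages of magnifications come from fractal geometry (cf. Bedford and Fisher, 1992). Van Erven, Grünwald and de Rooij (2008) used risk accumulated over sample sizes to avoid an impossibility result in model selection. The difficulties specific to our problem are that the target is never observed, that the normalization making the problem stationary is unknown, and that the rare large errors behind Lepski's logarithm must be controlled in mean square.

Section 2 describes the estimator. Theorems 1 and 2 are proved in Section 3 and Theorem 3 in Section 4. Section 5 discusses scope and limitations.

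## 2. ADAPTIVE RULES

Let $\Phi$ be the set of compactly supported, square integrable functions orthogonal to all polynomials of degree less than $p$. For $\phi\in\Phi$ set

$$Z_{n,h}(\phi)=(n/h)^{1/2}\int\phi(u/h)\,dY_n(u).$$

When $\phi$ is a difference of two kernels, this is a standardized form of Eubank and Schucany's bias estimate. A *scale-free rule* consists of $\phi_1,\dots,\phi_d\in\Phi$ and a Lipschitz function $g$ on $\mathbb R^d$. It gives the estimator

$$T^g_{n,h}=\hat m_h+(nh)^{-1/2}g\big(Z_{n,h}(\phi_1),\dots,Z_{n,h}(\phi_d)\big). \tag{2.1}$$

Linear $g$ already yields every compactly supported kernel of order at least $p$, at every multiple of $h$.

By separability we can fix a list of rules $g_1,g_2,\dots$ that is dense in the following sense. Every rule is a limit of listed rules with the same $d$, whose $\phi$'s have a common compact support and converge in $L^2$, and whose $g$'s converge pointwise with bounded Lipschitz constants.

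**The pilot.** Given a largest bandwidth $b\le1$, put

$$h_j=be^{-j},\qquad \sigma_j=(nh_j)^{-1/2},\qquad z_j=(\hat m_{h_j}-\hat m_{h_{j-1}})/\sigma_j .$$

For fixed $m$ the covariances of the $z_j$ are $O(e^{-|i-j|/2})$. Their covariance operator therefore has a finite norm $\Lambda$, which depends only on $K$. With $\kappa=100\Lambda$, let $\hat j$ be the first maximizer over $j\ge0$ of

$$\sum_{1\le i\le j}(z_i^2-\kappa). \tag{2.2}$$

This balances estimated squared bias against variance in accumulated form, in the manner of Mallows (1973). Set $\tilde m=\hat m_{h_{\hat j}}$ and $\tilde\sigma=\sigma_{\hat j}$.

For a parameter $J\ge4$ let

$$D=\log J,\qquad w=\lceil J^{1/2}\rceil,\qquad S=J^{3/4},\qquad \eta=(4D^2J^{1/10}w^{1/2})^{-1},$$

and define the interval $I(b,n)=[\tilde m-D\tilde\sigma,\ \tilde m+D\tilde\sigma]$.

**Runs.** Couple the observations $Y_\nu$, $\nu>0$, so that their noise has independent increments in $1/\nu$. A statistician holding $Y_n$ can then generate every $Y_\nu$ with $\nu<n$ by adding noise.

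A *run* from $(b,n_0)$ visits the sample sizes $n_k=n_0e^{kD}$, $0\le k\le w$. Let $\tilde m_k$, $\tilde\sigma_k$ and $I_k$ be the pilot quantities computed from $Y_{n_k}$. An *expert* is a triple $a=(i,\gamma,\theta)$, where $i\le J$ and both $\gamma\in[0,2J]$ and $\theta\in[0,1]$ are multiples of $1/J$. At step $k$ it has bandwidth and weight

$$h_{a,k}=be^{-\gamma-\theta kD},\qquad \omega_{a,k}=\min\{n_kh_{a,k},\ J^{1/10}/\tilde\sigma_k^2\}.$$

Its forecast $f_{a,k}$ is the point of $I_k$ nearest to $T^{g_i}_{n_k,h_{a,k}}$. If that estimator needs data outside $[-b,b]$, take $f_{a,k}=\tilde m_k$.

In place of the unobservable $m(0)$ we use $y_k$, the point of $I_k$ nearest to $\tilde m_{k+1}$. Define recursively

$$F_k=\frac{\sum_a e^{\eta U_{a,k}}\omega_{a,k}f_{a,k}}{\sum_a e^{\eta U_{a,k}}\omega_{a,k}},\qquad U_{a,k}=\sum_{l<k}\omega_{a,l}\{(F_l-y_l)^2-(f_{a,l}-y_l)^2\}. \tag{2.3}$$

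Note that $F_k=F_k(b,n_0)$ uses only $Y_{n_0},\dots,Y_{n_k}$ on $[-b,b]$.

**The estimator.** For $n\ge e^4$, take $J$ to be the power of two with $J\le\log n<2J$, and set

$$\hat T_n=E\left[\frac1{wS}\sum_{k<w}\int_0^S F_k(e^{-x},ne^{-kD})\,dx\ \Big|\ Y_n\right]. \tag{2.4}$$

The expectation is over the added noise. Adding a polynomial $P$ of degree less than $p$ to $m$ adds $P(0)$ to (2.1) and to (2.4). Hence their errors do not depend on $P$.

## 3. ASYMPTOTIC PROPERTIES

Let $\|\cdot\|$ be the norm of $L^2[-1,1]$. For $q>2$, let $\mathcal M=\mathcal M(H,q,L)$ consist of the curves $m=P+X$, fixed or random and independent of the noise, for which

$$E\|X_h\|^q\le L^q,\qquad 0<h\le1 .$$

To define the benchmark, let $X$ be a random function on $\mathbb R$ with law $\Pi$ and locally finite second moments, and let $W$ be an independent white noise on $\mathbb R$. Put $Z(\phi)=\int\phi X+\int\phi\,dW$, let $\mathcal V$ be the $\sigma$-field generated by $\{Z(\phi):\phi\in\Phi\}$, and set

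$$\mathcal B(\Pi)=E\,\mathrm{Var}\{Z(K)\mid\mathcal V\}. \tag{3.1}$$

**Theorem 1.** *Let $X$ be self-similar of any index $H>0$, with law $\Pi$ and $E\|X\|^q<\infty$ for some $q>2$. Then*

$$\lim_{n\to\infty}n^sE\{\hat T_n-m(0)\}^2=\lim_{n\to\infty}n^s\inf_T\sup_PE\{T-m(0)\}^2=\mathcal B(\Pi),$$

*where the infimum is over all estimators, including those that depend on $H$ and $\Pi$.*

For a family of estimators $T=(T_n)$ define the averaged risk

$$\mathcal A_N(T,m)=\frac1{\log N}\int_{N_0}^N n^sE\{T_n-m(0)\}^2\,\frac{dn}n ,$$

where $N_0$ is any fixed, sufficiently large number. Write $T^g$ for the family $(T^g_{n,h_n^*})$.

**Theorem 2.** *For every $H>0$, $q>2$, $L>0$ and every scale-free rule $g$,*

$$\limsup_{N\to\infty}\ \sup_{m\in\mathcal M}\ \{\mathcal A_N(\hat T,m)-\mathcal A_N(T^g,m)\}\le0 .$$

Theorem 1 involves no averaging over sample sizes. When $\mathcal B(\Pi)>0$ it says that the efficiency of $\hat T_n$ relative to the best informed estimator tends to one. It covers fractional Brownian motions, their integrals, and non-Gaussian curves with arbitrary dependence between scales. For $X(u)=cu^p$ we have $\mathcal B=0$, because a higher order kernel with a very wide window has no bias and little variance. The positive constant attained by the classical ideal bandwidth is thus a property of the kernel, while (3.1) does not depend on $K$.

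Theorem 2 needs no self-similarity, and its competitor is given the correct $H$. The averaging cannot be removed from it, since that would contradict Lepski's lower bound.

For fixed curves in $\mathcal M$, the Lipschitz requirement is immaterial. On a window $[-Rh_n^*,Rh_n^*]$ the likelihood ratios with respect to pure noise are bounded in every $L^r$. Hence any function of the $Z_{n,h_n^*}(\phi)$ on that window with a finite third moment under pure noise is approximated in mean square, uniformly in $m$, by Lipschitz rules. This includes every fixed prescription for selecting a bandwidth in $[h_n^*/R,Rh_n^*]$ from standardized bias estimates on the window.

**Proof of Theorems 1 and 2.** We use three lemmas. In the first two we take $P=0$, so that the target is zero. Constants may depend on $K,H,q,L$ and $g$, and all estimates are uniform over $\mathcal M$.

**Lemma 1.** *Let $\delta=\min(H,1)$ and $\Delta(b,n)=n^sE\,\mathrm{dist}\{0,I(b,n)\}^2$. As $J\to\infty$, uniformly in $e^{-2S}\le b\le1$ and $J/2\le\log n\le3J$:*

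*(a) $E(n^s\tilde\sigma^2)^{1+\delta}\le C$;*

*(b) $J^{-1}\int_{J/2}^{3J}\Delta(b,e^\tau)\,d\tau\to0$;*

*(c) if $X$ is self-similar, $\Delta(b,n)\to0$.*

**Proof.** Let $j^*=\lceil\alpha\log n+\log b\rceil$, which lies in $[1,3J]$ for large $J$, and let $\sigma_*=\sigma_{j^*}\asymp n^{-s/2}$. Split the statistics into signal and noise as

$$\hat m_{h_j}=\beta_j+\sigma_j\zeta_j,\qquad z_j=\mu_j+\xi_j .$$

Put $d_j=\beta_j-\beta_{j-1}$ and $A_j=|d_j|h_j^{-H}$. The $A_j$ do not depend on $n$, and $EA_j^q\le C$. Since $\beta_j\to0$ almost surely,

$$|\beta_j|\le\sum_{i>j}|d_i|,\qquad \frac{|d_i|}{\sigma_*}=e^{(i-j^*)/2}|\mu_i|\asymp A_ie^{-H(i-j^*)}. \tag{3.2}$$

For (a), let $j'$ be the first $j\ge j^*$ with $\sum_{i>j}\mu_i^2\le\kappa/4$. Markov's inequality gives $\Pr(j'>j^*+l)\le Ce^{-(2H+1)l}$. If $\hat j=j'+k$ with $k\ge1$, then $\sum_{j'<i\le j'+k}z_i^2\ge\kappa k$, and so $\sum_{j'<i\le j'+k}\xi_i^2\ge\kappa k/4$. For any $k$ indices, $E\exp(\sum\xi_i^2/4\Lambda)\le2^{k/2}$. Given $X$, the last event therefore has probability at most $e^{-5k}$. This shows that the maximizer exists almost surely and that

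$$E\exp\{(1+\delta)(\hat j-j^*)\}\le C, \tag{3.3}$$

which is (a).

We prove (b) and (c) together. Let $\bar E$ denote $J^{-1}\int_{J/2}^{3J}E(\cdot)\,d\log n$ in case (b) and $E$ in case (c). We have

$$\mathrm{dist}(0,I)\le\tilde\sigma(|\zeta_{\hat j}|-D/2)_++(|\beta_{\hat j}|-D\tilde\sigma/2)_+ .$$

By Hölder's inequality, the mean square of the first term, divided by $\sigma_*^2$, is at most

$$o(1)\sum_je^{j-j^*}\Pr(\hat j=j)^{1/(1+\delta/2)}.$$

This tends to zero by (3.3).

For the second term fix a large power of two $G$. On $\{\hat j>j^*-G\}$ we have $\tilde\sigma\ge e^{-G/2}\sigma_*$, while $|\beta_{\hat j}|/\sigma_*$ is dominated by a variable whose $q$th moment is bounded in terms of $G$. Since $D\to\infty$, this event contributes $o(1)$. It remains to show that, for some $c>0$ and $v=G,2G,4G,\dots$,

$$\bar E\big[\beta_{\hat j}^2/\sigma_*^2;\ v\le j^*-\hat j<2v\big]\le Cv^{-c}. \tag{3.4}$$

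Summing over $v$ and letting $G\to\infty$ will then finish the proof.

The event in (3.4) is empty unless $v\le j^*\le3J$. On it, maximality in (2.2) gives

$$|\mu_i|\le(2\kappa v)^{1/2}+|\xi_i|,\qquad \hat j<i\le j^*. \tag{3.5}$$

By (3.2) and (3.5), the part of the event on which $\xi_i^2>v$ for some $j^*-2v<i\le j^*$ contributes $O(e^{-cv})$. On the remainder, $|\mu_i|\le Cv^{1/2}$ for $\hat j<i\le j^*$.

Put $l=\lceil(1/H+4/\alpha+2)\log v\rceil$, which is less than $v/2$ for large $G$, and let

$$M=\max_{|i-j^*|\le l}A_i,\qquad M'=\sum_{i>j^*+l}A_ie^{-H(i-j^*)}.$$

Then $EM^q\le Cl$ and $EM'^2\le Cv^{-2}$. Using $\min(Me^{Hx},v^{1/2}e^{-x/2})\le M^\alpha v^{s/2}$ in (3.2) gives

$$|\beta_{\hat j}|/\sigma_*\le C\,(v^{-1}+lM^\alpha v^{s/2}+M+M').$$

If $M\le v^{-2/\alpha}$, the right side is $O(v^{-1}+M')$, which is acceptable. Also, for $j^*-v<i<j^*-l$ we have $A_i\le Cv^{1/2}e^{-l/2}\le v^{-2/\alpha}$. So if $M>v^{-2/\alpha}$, the event $Q(j^*)$ occurs, where for $j\ge v$

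$$Q(j)=\Big\{\max_{|i-j|\le l}A_i>v^{-2/\alpha}\ge\max_{j-v<i<j-l}A_i\Big\}.$$

The events $Q(j_1)$ and $Q(j_2)$ are incompatible when $2l<j_2-j_1<v-l$. Thus at most $2l+1$ of any $v/2$ consecutive ones occur. In case (c) the sequence $(A_i)$ is stationary. In case (b), $j^*$ takes each value on a set of $\log n$ of length at most $1/\alpha$. Either way, $\bar E\,1_{Q(j^*)}\le Cl/v$. Hölder's inequality now bounds the remaining contribution by

$$Cl^3v^s(l/v)^{1-2\alpha/q}+Cl\,(l/v)^{1-2/q}.$$

Since $s=1-\alpha$ and $q>2$, this proves (3.4). □

For the run from $(e^{-x},e^\tau)$, write $\rho_k(x,\tau)=n_k^sEF_k^2$. Also write $r^g(\log n)=n^sE(T^g_{n,h_n^*})^2$.

**Lemma 2.** *Let $g$ be a listed rule. As $J\to\infty$, uniformly in $0\le x\le2S$ and $J/2\le\tau\le2J$,*

$$\frac1w\sum_{k<w}\rho_k(x,\tau)\le\frac1w\sum_{k<w}r^g(\tau+kD)+o(1)+C(\bar\Delta+\bar\Delta^{1/2}),$$

*where $\bar\Delta=w^{-1}\sum_{k\le w}\Delta(e^{-x},e^{\tau+kD})$.*

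**Proof.** Let $u_a=U_{a,k+1}-U_{a,k}$. Jensen's inequality and (2.3) give $\sum_ae^{\eta U_{a,k}}u_a\le0$. Since $F_k$, $f_{a,k}$ and $y_k$ lie in $I_k$, we have $|\eta u_a|\le w^{-1/2}$. From $e^y\le1+y+y^2$ for $|y|\le1$, the sum $\sum_ae^{\eta U_{a,k}}$ grows by a factor of at most $1+1/w$ per step. There are $O(J^4)$ experts, so for every realization

$$\max_aU_{a,w}\le CD/\eta=o(w). \tag{3.6}$$

Choose the expert with rule $g$, $|\theta-\alpha|\le1/J$ and $|\gamma-(\alpha\tau-x)|\le1/J$. Then $\lambda_k=h_{a,k}/h^*_{n_k}\to1$ uniformly, and for large $J$ this expert uses only data in $[-b,b]$.

For $\phi\in\Phi$ supported in a fixed interval,

$$E|Z_{n,h_n^*}(\phi)|^q\le C\Big(\int\phi^2\Big)^{q/2}. \tag{3.7}$$

Thus $r^g$ is bounded. Replacing $h_n^*$ by $\lambda h_n^*$ dilates $K$ and the $\phi$'s, and dilation is continuous in $L^2$. So $T_k=T^g_{n_k,h_{a,k}}$ satisfies $n_k^sET_k^2=r^g(\tau+kD)+o(1)$.

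For a sequence $(\chi_k)$ let $[\chi_k]=(w^{-1}\sum_{k<w}n_k^sE\chi_k^2)^{1/2}$, which is a norm. Since $|\tilde m_{k+1}|\le D\tilde\sigma_{k+1}+\mathrm{dist}(0,I_{k+1})$, Lemma 1(a) gives

$$[\tilde m_{k+1}]\le CDe^{-sD/2}+\bar\Delta^{1/2}=o(1)+\bar\Delta^{1/2}.$$

Projection onto $I_k$ is a contraction. Therefore

$$[y_k]\le o(1)+2\bar\Delta^{1/2},\qquad [f_{a,k}-y_k]\le[T_k]+o(1)+\bar\Delta^{1/2}.$$

Finally, $\omega_{a,k}\le\lambda_kn_k^s$, with equality unless $\lambda_kn_k^s\tilde\sigma_k^2>J^{1/10}$. By Lemma 1(a), that exception contributes at most $CD^2J^{-\delta/10}$ to $[F_k-y_k]^2$. Hence (3.6) gives

$$[F_k-y_k]^2\le(1+o(1))[f_{a,k}-y_k]^2+o(1).$$

The triangle inequality completes the proof. □

The next lemma is the classical minimax property of the Pitman estimator (cf. Girshick and Savage, 1951). It does not require self-similarity. Put $r(g,\Pi)=E\{Z(K)+g(Z(\phi_1),\dots,Z(\phi_d))\}^2$.

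**Lemma 3.** *We have $\mathcal B(\Pi)=\inf_gr(g,\Pi)$. If $X_{h_n^*}$ has law $\Pi$ and the coefficients of $P$ are independent of $X$ and uniform on $[-R,R]^p$, then every estimator satisfies*

$$\liminf_{R\to\infty}n^sE\{T-P(0)\}^2\ge\mathcal B(\Pi).$$

**Proof.** The first claim holds because Lipschitz functions of finitely many $Z(\phi)$ are dense in $L^2(\mathcal V)$.

For the second, rescale to $n=1$ and reveal the data on the whole line. Choose bounded, compactly supported $K_0=K,K_1,\dots,K_{p-1}$ with $\int u^lK_k(u)\,du=1\{k=l\}$ for $l<p$. The data are equivalent to $\mathcal V$ together with the vector $O=(\int K_k\,dY)_{k<p}$. This vector is the coefficient vector of $P$ plus $(Z(K_k))_{k<p}$. As $R\to\infty$, the joint law of $O$ and $(X,W)$ approaches a product law in total variation.

Now $T-P(0)=Z(K)+(T-O_0)$. For every $t>0$ the lower limit is therefore at least

$$E\inf_cE\big[\min\{(Z(K)-c)^2,t\}\mid\mathcal V\big].$$

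Let $t\to\infty$. □

We can now prove the theorems. By (3.7) and the choice of the list, it is enough to consider listed rules. Jensen's inequality applied to (2.4) gives, for $n=e^\tau$,

$$n^sE\hat T_n^2\le\frac1{wS}\sum_{k<w}\int_0^S\rho_k(x,\tau-kD)\,dx. \tag{3.8}$$

For Theorem 2, integrate (3.8) over $J\le\tau\le\tau_1$, where $\tau_1\le2J$. The result is at most

$$\frac1S\int_0^S\int_{J-wD}^{\tau_1}\frac1w\sum_{k<w}\rho_k(x,\tau)\,d\tau\,dx\le\int_J^{\tau_1}r^g(\tau)\,d\tau+o(J).$$

Here we used Lemmas 1(b) and 2, the boundedness of $r^g$, and $wD=o(J)$. Summing over the powers of two $J\le\log N$ proves Theorem 2.

For Theorem 1, let $t\ge0$ and $\lambda=e^{-\alpha t}$. The change of units that takes $X$ to $X_\lambda$ takes sample size $\nu e^t$ to $\nu$ and window $\lambda b$ to $b$. It leaves the $z_j$ and the $U_{a,k}$ unchanged and multiplies all forecasts by $\lambda^{-H}$. Self-similarity therefore gives

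$$\rho_k(x,\tau)=\rho_k(x+\alpha t,\tau+t).$$

Taking $t=kD$ in the $k$th term of (3.8), and then applying Lemmas 1(c) and 2,

$$n^sE\hat T_n^2\le\frac1S\int_0^{S+wD}\frac1w\sum_{k<w}\rho_k(x,\tau)\,dx\le r(g,\Pi)+o(1),$$

because $wD=o(S)$ and $r^g\equiv r(g,\Pi)$. Take the infimum over $g$. Lemma 3 supplies the matching lower bound, at every $n$ and for every estimator. □

Theorem 2, Lemma 3 and (3.7) also cover curves that are self-similar only in the limit.

**Corollary.** *If $m\in\mathcal M$ and $X_h$ converges in law, locally in $L^2$, to $\Pi$ as $h\to0$, then $\limsup_N\mathcal A_N(\hat T,m)\le\mathcal B(\Pi)$. In particular, with $H=p$, $\mathcal A_N(\hat T,m)\to0$ for every $m\in C^p[-1,1]$.*

## 4. WORST CASE PERFORMANCE

Let $\ell=\lceil H\rceil-1$, and let $\Sigma=\Sigma(H,L)$ be the set of functions on $\mathbb R$ with

$$|m^{(\ell)}(u)-m^{(\ell)}(v)|\le L|u-v|^{H-\ell}.$$

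Let $\Sigma_0$ be the subset whose Taylor polynomial of degree $\ell$ at zero vanishes. It is compact under locally uniform convergence and invariant under $X\mapsto X_h$. Define

$$V=\max\{\mathcal B(\Pi):\ \Pi\text{ self-similar on }\Sigma_0\},\qquad V^*=\liminf_{n\to\infty}n^s\inf_T\sup_{m\in\Sigma}E\{T-m(0)\}^2 .$$

The maximum is attained because $\mathcal B$ is an infimum of continuous functions of $\Pi$. The number $V^*$ is the classical minimax constant, over all estimators, for known $H$ and $L$.

**Theorem 3.** *For all $0<H\le p$ and $L>0$,*

$$\lim_{N\to\infty}\sup_{m\in\Sigma}\mathcal A_N(\hat T,m)=\lim_{N\to\infty}\inf_T\sup_{m\in\Sigma}\mathcal A_N(T,m)=V>0 .$$

*If $H$ is an integer, then $V<V^*$.*

The classical constant lets the least favorable curve change with $n$. Theorem 3 gives the exact constant when one curve must serve for all sample sizes, and attaining it requires no knowledge of $H$ or $L$. The strict inequality includes the class $|m^{(p)}|\le L$ on which the usual theory of ideal bandwidths is built.

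**Proof of Theorem 3.** One more lemma is needed. For self-similar $\Pi$ on $\Sigma_0$, let $\mathcal I$ be the $\sigma$-field of events invariant under $X\mapsto X_h$. Let $\mathcal X$ be generated by $\{\int\phi X:\phi\in\Phi\}$. Inclusions of $\sigma$-fields are understood up to null sets.

**Lemma 4.** *We have $\mathcal X\cap\mathcal I\subset\mathcal V$. Moreover, $\mathcal B(\Pi)$ is unchanged if $p$ is replaced by $\ell+1$.*

**Proof.** For $\phi\in\Phi$, the variable $R^{-H-1}Z(\phi(\cdot/R))$ equals $\int\phi X_R$ plus noise of order $R^{-H-1/2}$. Let $\Psi$ be a bounded Lipschitz function of finitely many $\int\phi X$. By the mean ergodic theorem, $E(\Psi\mid\mathcal I)$ is the limit of logarithmic averages of $\Psi(X_R)$ as $R\to\infty$. It is therefore $\mathcal V$-measurable. By approximation the same holds for every bounded $\mathcal X$-measurable $\Psi$, and the first claim follows.

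Let $\mathcal I_0\subset\mathcal V$ be generated by these conditional expectations. Then $\mathcal I$ is conditionally independent of $(\mathcal X,W)$ given $\mathcal I_0$. Both $\mathcal V$ and $Z(K)$ are determined by $(\mathcal X,W)$, since $\int KX=\lim_{h\to0}\int\{K-h^{-1}K(\cdot/h)\}X$. Hence

$$E\{Z(K)\mid\mathcal V\vee\mathcal I\}=E\{Z(K)\mid\mathcal V\}. \tag{4.1}$$

Now let $\phi$ be orthogonal only to polynomials of degree at most $\ell$. With $K_k$ as in Lemma 3, put $K_{k,R}=R^{-k-1}K_k(\cdot/R)$. Then

$$\phi-\sum_{\ell<k<p}\Big(\int u^k\phi\Big)K_{k,R}\in\Phi .$$

Also, $Z(K_{k,R})$ is $R^{H-k}\int K_kX_R$ plus vanishing noise. As $k\ge H$, its logarithmic averages converge to an $\mathcal I$-measurable limit. Thus the $\sigma$-field belonging to $\ell+1$ lies between $\mathcal V$ and $\mathcal V\vee\mathcal I$, and (4.1) gives the second claim. □

*The limits.* Lemmas 3 and 4 and Fatou's lemma show that every family of estimators has $\sup_\Sigma\mathcal A_N\ge(1-\log N_0/\log N)V$.

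For the upper bound take any $N_i\to\infty$ and $m_i\in\Sigma$, with Taylor remainders $X^i\in\Sigma_0$. Let $\Pi_i$ be the law of $X^i_{h_n^*}$ when $\log n$ is uniform on $[0,\log N_i]$. Pass to a subsequence with $\Pi_i\to\Pi$. A fixed dilation changes $\Pi_i$ by $O(1/\log N_i)$ in total variation, so $\Pi$ is self-similar. For each rule, $\mathcal A_{N_i}(T^g,m_i)\to r(g,\Pi)$. Theorem 2 and Lemma 3 then give $\limsup_i\mathcal A_{N_i}(\hat T,m_i)\le\mathcal B(\Pi)\le V$.

For the remaining steps we use the *Pitman rule* of a law $\Pi$. This is the estimator $T^*=\int K\,dY-E\{Z(K)\mid\mathcal V\}$ in the experiment on the whole line with $n=1$. Its error $\varepsilon$ does not depend on $P$, and $E\varepsilon^2=\mathcal B(\Pi)$.

*Positivity.* Let $\psi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-e,e]$. Take independent random signs $\epsilon_j$ and put $t_j=e^{j+\upsilon}$, with $\upsilon$ uniform on $[0,1]$. For small $c>0$,

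$$X(u)=c\sum_{j\in\mathbb Z}\epsilon_jt_j^H\{\psi(u/t_j)-1\}$$

is self-similar and lies in $\Sigma_0$. Reversing $\epsilon_0$ and adding a suitable constant changes the curve by a nonzero multiple of $\psi(\cdot/t_0)$. The two curves give equivalent laws for the data and have different values at zero. So $T^*$ cannot be exact for both, and $V>0$.

*Strict inequality.* Let $H$ be an integer. By Lemma 4 we may take $p=H$. By Lemma 3, $V^*\ge\mathcal B(\Pi')$ for every law $\Pi'$ on $\Sigma_0$, self-similar or not. We start from a self-similar $\Pi$ attaining $V$ and construct a law with larger Bayes risk. Let $\beta(X)=E(\varepsilon\mid X)$ be the bias of its Pitman rule.

First, $E|\beta(X)|>0$. Otherwise the relations $E\varepsilon Z(\phi)=0$ would give $E\varepsilon\int\phi\,dW=0$ for all $\phi\in\Phi$. Taking $\phi=K-R^{-1}K(\cdot/R)$ and letting $R\to\infty$ would give $E\varepsilon\int K\,dW=0$. Then $V=E\varepsilon Z(K)=0$, a contradiction.

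Second, let $\mathcal N$ be the event that $X^{(p)}$ is almost everywhere constant on some interval $(0,r)$ or $(-r,0)$. We claim that $\varepsilon=0$ on $\mathcal N$. On either side, the supremum of such $r$ has a dilation invariant law, so it is almost surely $0$ or $\infty$. Thus on $\mathcal N$ the function $X$ is a multiple of $u^p$ on a half line. For each half line this event belongs to $\mathcal X\cap\mathcal I$, and hence to $\mathcal V$. Let $K^+$ be a compactly supported kernel on that half line whose moments of orders $1,\dots,p$ vanish. On the event, $Z(K-R^{-1}K^+(\cdot/R))\to Z(K)$ as $R\to\infty$. So $Z(K)$ is determined there by $\mathcal V$, which proves the claim.

Third, for $X\notin\mathcal N$ the value at zero can be moved in both directions by a local change. Consider the convex set of vectors $(\int_0^1u^kf(u)\,du)_{k<p}$ with $|X^{(p)}+f|\le L$. If zero were not an interior point, some nonzero polynomial $\pi$ would satisfy $\int_0^1\pi f\le0$ for all such $f$. This forces $X^{(p)}=L\,\mathrm{sign}\,\pi$ on $(0,1)$, and so $X\in\mathcal N$. The same argument applies on $(-1,0)$.

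Integrate $f$ $p$ times from the outer endpoint, starting from zero. The moments then correspond linearly and bijectively to the derivatives of orders $0,\dots,p-1$ at the origin. Hence there is $c(X)>0$ such that, whenever $|t|\le c(X)$, some $\psi$ supported in $[-1,1]$ has $\psi(0)=t$ and $X+\psi\in\Sigma$. Taking $\psi^{(p)}$ of least $L^2$ norm makes the choice measurable. Automatically $|\psi|\le C$.

The probability that $X\notin\mathcal N$ and $c(X_r)<c$ does not depend on $r$, and it tends to zero with $c$. Since $\beta=0$ on $\mathcal N$, we can fix $c>0$ such that, for all $r$,

$$E\big[|\beta(X)|;\ X\notin\mathcal N,\ c(X_r)\ge c\big]\ge\tfrac12E|\beta(X)| .$$

On this event, rescaling gives $\psi_r$ supported in $[-r,r]$ with

$$X+\psi_r\in\Sigma,\qquad \psi_r(0)=-cr^p\,\mathrm{sign}\,\beta(X),\qquad \int\psi_r^2\le Cr^{2p+1}.$$

Elsewhere put $\psi_r=0$. Let $\Pi'$ be the law of $X+\psi_r$ minus its Taylor polynomial. Since $E\varepsilon^4<\infty$, the Cameron–Martin formula shows that the risk of $T^*$ under $\Pi'$ is

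$$E\Big[\{\varepsilon-\psi_r(0)\}^2e^{\int\psi_rdW-\int\psi_r^2/2}\Big]\ge V+cr^pE|\beta(X)|-Cr^{p+1/2}. \tag{4.2}$$

Fix $r$ so small that this exceeds $V$.

Finally, let $T_t$ be the Pitman rule of $(1-t)\Pi+t\Pi'$. Suppose its Bayes risk is at most $V$ for all $t\in(0,1)$. Then

$$(1-t)\{V+E_\Pi(T_t-T^*)^2\}+tE_{\Pi'}T_t^2\le V .$$

Hence $E_{\Pi'}T_t^2\le V$, and $T_t-T^*\to0$ in probability under $\Pi$ as $t\to0$. This difference is $\mathcal V$-measurable, and on $\mathcal V$ the law of the data under $\Pi'$ is absolutely continuous with respect to that under $\Pi$. So the convergence holds under $\Pi'$ too. Fatou's lemma gives $E_{\Pi'}T^{*2}\le V$, contrary to (4.2). Some mixture therefore has Bayes risk greater than $V$, and $V^*>V$. □

## 5. CONCLUSIONS

Extrapolation from wide windows does not need a Taylor expansion. For a self-similar curve with more than two moments, the scales at one point replace the repeated experiments of empirical Bayes theory, and the Bayes constant is attained without knowledge of the law or its index. For curves with only a Hölder bound, the corresponding statement holds on logarithmic average over sample sizes.

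The proofs of Theorems 1 and 2 use no symmetry of $K$. They apply unchanged at an endpoint, with data on $[0,1]$ and with $K$ and $\Phi$ supported on the half line. This is the extreme case of the boundary problem that Eubank and Schucany left open.

The results have definite limits. They are proved for Gaussian white noise of known level, and discrete designs and other error laws have not been treated. Theorem 1 assumes exact self-similarity. The inequality $V<V^*$ is proved only for integer $H$, and we have no numerical value for $V$. Only about $\log n$ scales are available for learning, so convergence must be expected to be slow. The estimator (2.4) establishes what is attainable, and no claim is made about its performance in small samples.

## REFERENCES

Algoet, P. (1992), "Universal Schemes for Prediction, Gambling and Portfolio Selection," *The Annals of Probability*, 20, 901–941.

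Bedford, T. and Fisher, A. M. (1992), "Analogues of the Lebesgue Density Theorem for Fractal Sets of Reals and Integers," *Proceedings of the London Mathematical Society*, 64, 95–124.

Blum, A. and Mansour, Y. (2007), "From External to Internal Regret," *Journal of Machine Learning Research*, 8, 1307–1324.

Brown, L. D. and Low, M. G. (1996a), "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation," *The Annals of Statistics*, 24, 2524–2535.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997), "Superefficiency in Nonparametric Function Estimation," *The Annals of Statistics*, 25, 2607–2625.

Cesa-Bianchi, N. and Lugosi, G. (2006), *Prediction, Learning, and Games*, Cambridge: Cambridge University Press.

Eubank, R. L. and Schucany, W. R. (1990), "Adaptive Bandwidth Choice for Kernel Regression," Technical Report SMU/DS/TR/241, Southern Methodist University.

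Giné, E. and Nickl, R. (2010), "Confidence Bands in Density Estimation," *The Annals of Statistics*, 38, 1122–1170.

Girshick, M. A. and Savage, L. J. (1951), "Bayes and Minimax Estimates for Quadratic Loss Functions," *Proceedings of the Second Berkeley Symposium*, 53–73.

Hall, P. (1990), "Using the Bootstrap to Estimate Mean Squared Error and Select Smoothing Parameter in Nonparametric Problems," *Journal of Multivariate Analysis*, 32, 177–203.

Lamperti, J. (1962), "Semi-Stable Stochastic Processes," *Transactions of the American Mathematical Society*, 104, 62–78.

Lepski, O. V. (1990), "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35, 454–466.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997), "Optimal Spatial Adaptation to Inhomogeneous Smoothness," *The Annals of Statistics*, 25, 929–947.

Lepski, O. V. and Spokoiny, V. G. (1997), "Optimal Pointwise Adaptive Methods in Nonparametric Estimation," *The Annals of Statistics*, 25, 2512–2546.

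Mallows, C. L. (1973), "Some Comments on $C_p$," *Technometrics*, 15, 661–675.

Robbins, H. (1951), "Asymptotically Subminimax Solutions of Compound Statistical Decision Problems," *Proceedings of the Second Berkeley Symposium*, 131–148.

Ruppert, D. (1997), "Empirical-Bias Bandwidths for Local Polynomial Nonparametric Regression and Density Estimation," *Journal of the American Statistical Association*, 92, 1049–1062.

Shihab, I. F. and Habib, A. B. (2026), "The Cost of Adaptivity: Matching Lower Bounds Across Learning Problems," arXiv:2608.08826.

Spokoiny, V. and Vial, C. (2009), "Parameter Tuning in Pointwise Adaptation Using a Propagation Approach," *The Annals of Statistics*, 37, 2783–2807.

van Erven, T., Grünwald, P. and de Rooij, S. (2008), "Catching Up Faster by Switching Sooner: A Prequential Solution to the AIC-BIC Dilemma," arXiv:0807.1005.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S. and Weinberger, M. J. (2005), "Universal Discrete Denoising: Known Channel," *IEEE Transactions on Information Theory*, 51, 5–28.

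Zhang, C.-H. (2005), "General Empirical Bayes Wavelet Methods and Exactly Adaptive Minimax Estimation," *The Annals of Statistics*, 33, 54–100.
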